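# Matching the Best Log-Linear Policy in KL Control with Reversible Passive Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average cost Markov decision problems with KL control cost, and the policies that are greedy with respect to $-\log\Psi w$ for $d$ given features $\Psi$. The known guarantee for this class contains Bellman error and distribution mismatch terms that do not shrink with computation. We show that no such terms are needed when the passive dynamics is reversible, however inaccurate the features are.

For positive features and nonnegative weights, our algorithm draws $O(d^2\log(d)/\epsilon)$ stationary transitions from pairs of basis policies. It returns a policy whose expected average cost is at most $\epsilon$ above the best in the class. This count assumes known normalizing constants; otherwise the logarithm of the range of the features is added to $\log d$. Up to the logarithm, the count is optimal among algorithms that return the greedy policy of a locally computable value function. Algorithms whose output stays inside the class need $\Omega(d^2/\epsilon^2)$ cost queries.

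For bounded signed features and weights, with $\Psi w$ bounded away from zero, $T$ stationary passive transitions give expected excess cost $O(1/\sqrt T)$. Without reversibility, training or executing a competitive policy can take $2^{\Omega(d)}$ queries.

## 1. Introduction

In a Markov decision problem with KL control cost (Todorov, 2006), the controller chooses a transition matrix $P$ on a finite state space $\mathcal X$. It pays for the states that it visits and for deviating from a passive dynamics $P_0$:

$$\ell(x,P)=q(x)+\sum_y P(x,y)\log\frac{P(x,y)}{P_0(x,y)} .$$

When $\mathcal X$ is too large for exact methods, a reasonable goal is to do as well as a small family of policies. Abbasi-Yadkori, Bartlett, Chen and Malek (2015) propose the policies that are greedy with respect to the log-linear value functions $h_w=-\log\Psi w$. For these, the exponentiated Bellman residual is linear in $w$, so its weighted $\ell_1$ norm can be minimized by convex optimization.

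Their average cost bound compares the resulting policy with any member of the family, at the price of three extra terms. One is the Bellman error of the comparator. Another is a distribution mismatch multiplied by the Bellman error of the output. The third is the error in a guess of the average cost. A good policy can come from a poor value function, so these terms can be large even when the family contains a good policy.

We ask: *can a property of the passive dynamics alone make it possible to match the best log-linear policy, with no assumption on the accuracy of the features?*

Reversibility is such a property. It holds for random walks on undirected graphs, birth–death queues, and Metropolis and Glauber dynamics. Our results are as follows.

- For positive features and nonnegative weights, a multiplicative update with no step size has expected excess cost $O(\log(d)/T)$ after $T$ rounds of $O(d^2)$ samples (Theorem 1). This uses the normalizing constants of the sampling distributions. With them, the algorithm also returns a starting state from which a finite-horizon bound holds, with no assumption on how fast the output mixes.
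- For bounded signed features and weights with $\Psi w\ge g>0$, a stochastic subgradient method removes all three extra terms, at a slower rate (Theorem 3).
- The first rate is optimal up to the logarithm among locally computable greedy policies, and it cannot be attained inside the class. Without reversibility, no polynomial query bound is possible (Theorem 4).

### 1.1. Related Work

The closest methods optimize over linear families of occupancy measures (Abbasi-Yadkori et al., 2014; Banijamali et al., 2018). To compete with mixtures of base policies, Banijamali et al. need the base occupancy measures to overlap, and their bound retains an approximation term. We also optimize over such a family, but ours contains the whole policy class exactly. For general classes, agnostic policy learning is statistically intractable even with a local simulator (Krishnamurthy et al., 2025).

Fast rates under KL costs are known for small state spaces (Neu and Gómez, 2017) and for well-specified function classes (Zhao et al., 2025). Hong et al. (2026) allow misspecification, and their guarantees depend on its level. Rohatgi et al. (2025) and Golowich et al. (2026) correct an imperfect value function by search, provided that it is close to the optimal one. We know of no earlier guarantee for the log-linear class that is free of all such assumptions and error terms.

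Several of our ingredients are classical.

- In continuous time, reversibility makes the controlled stationary density a square and the cost a Rayleigh quotient (Donsker and Varadhan, 1975; see also Bierkens et al., 2013). Variational Monte Carlo optimizes such quotients from samples (Toulouse and Umrigar, 2007). In discrete time the cost is not a Rayleigh quotient, but it is convex in the stationary law of a transition (Bušić and Meyn, 2016).
- Fast rates from exponential weights with an output outside the class go back to Vovk (1990); see Juditsky et al. (2008).
- Our choice of starting state uses a resampling inequality of the kind studied by Domke and Sheldon (2019).

We add two observations. Log-linear policies are mixtures of $O(d^2)$ transition laws that can be sampled. Moreover, half a Bellman step turns the mixture loss of exponential weights into an upper bound on the cost of an actual policy.

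### 1.2. Notation

Throughout, $P_0$ is irreducible and $0\le q\le Q$ with $Q>0$. A policy $P$ with stationary distribution $\mu_P$ has average cost $\lambda_P=\mu_P^\top\ell(:,P)$. The Bellman operator is

$$(Lh)(x)=\min_P\{\ell(x,P)+P(x,:)h\}=q(x)-\log (P_0e^{-h})(x).$$

The minimum is attained by the greedy policy $P_h(x,y)\propto P_0(x,y)e^{-h(y)}$. Averaging over $\mu_P$ gives

$$\lambda_P\ \ge\ \mu_P^\top(Lh-h)\qquad\text{for all }P\text{ and }h. \tag{1}$$

The columns of $\Psi$ are $\psi_1,\dots,\psi_d$, and we write $\lambda_w$ for $\lambda_{P_{h_w}}$.

Let $\pi$ be the stationary distribution of $P_0$. The passive dynamics is *reversible* if $c(x,y)=\pi(x)P_0(x,y)$ is symmetric. For a function $u$ on pairs of states, let $\langle u\rangle=\sum_{x,y}c(x,y)u(x,y)$.

## 2. Positive Features

In this section $P_0$ is reversible, the entries of $\Psi$ lie in $[g,1]$ for some $g>0$, and $w$ ranges over nonzero nonnegative vectors. Only $\log(1/g)$ enters the bounds, so $g$ may be exponentially small.

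Call a symmetric, strictly positive function $r$ on pairs of states a *tilt*. Define

$$f_r(x)=\sum_yP_0(x,y)r(x,y),\qquad P^r(x,y)=\frac{P_0(x,y)r(x,y)}{f_r(x)} .$$

Since $cr$ is symmetric, a stationary transition of $P^r$ has law $cr/\langle r\rangle$. The greedy policy $P_h$ corresponds to the tilt $e^{-h(x)-h(y)}$.

There are $D=d(d+1)/2$ pairs $k=(i,j)$ with $i\le j$. For each, let

$$\phi_k(x,y)=\tfrac12\big(\psi_i(x)\psi_j(y)+\psi_j(x)\psi_i(y)\big),\qquad Z_k=\langle\phi_k\rangle,\qquad F_k=\frac{c\,\phi_k}{Z_k}.$$

The tilt of $P_{h_w}$ is

$$(\Psi w)(x)\,(\Psi w)(y)=\sum_iw_i^2\,\phi_{ii}(x,y)+\sum_{i<j}2w_iw_j\,\phi_{ij}(x,y). \tag{2}$$

Thus the stationary transition law of every policy in the class is a mixture of $F_1,\dots,F_D$.

These laws can be sampled by running the basis policies $P_i=P_{-\log\psi_i}$. The law $c(x,y)\psi_i(x)\psi_j(y)/Z_k$ has conditionals $P_j(x,:)$ and $P_i(y,:)$, so alternating $P_j$ and $P_i$ is a Gibbs sampler for it. Swapping the endpoints with probability $1/2$ then gives $F_k$.

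With each tilt we associate a value function and a loss on transitions:

$$h^r=\tfrac12(q-\log f_r),\qquad \xi^r(x,y)=h^r(x)+h^r(y)+\log r(x,y). \tag{3}$$

If $r$ is the tilt of $P_h$, then $h^r=(h+Lh)/2$, which is half a Bellman step. Figure 1 runs exponential weights on the losses $\xi^r$ and returns the greedy policy of $h^r$.

> **Input:** number of rounds $T$, positive weights $\theta_1\in\mathbb R^D$.
>
> **for** $t:=1,\dots,T$ **do**
>
> - Let $r_t=\sum_k\theta_{t,k}\phi_k$.
> - For every $k$, draw a fresh sample $(x_{t,k},y_{t,k})\sim F_k$.
> - For every $k$, set $\theta_{t+1,k}=\theta_{t,k}\exp(-\xi^{r_t}(x_{t,k},y_{t,k}))$.
>
> **end for**
>
> Draw $I$ uniformly from $\{1,\dots,T\}$. Return $P_{\hat h}$, where $\hat h=h^{r_I}$.
>
> *Optional, if the $Z_k$ are known:* draw $k$ with probability proportional to $\theta_{I+1,k}Z_k$, and return the starting state $\hat x=x_{I,k}$.

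*Figure 1.* Exponential weights over pairs of features.

A round evaluates $q$, $\Psi$ and $P_0\Psi$ at $2D$ states and takes $O(d^4)$ further operations. Evaluating $\hat h(x)$ requires the cost only at $x$.

**Theorem 1.** *Let $P_0$ be reversible, let the entries of $\Psi$ lie in $[g,1]$, and put*

$$C=\max_k\log\frac{\sum_{k'}\theta_{1,k'}Z_{k'}}{\theta_{1,k}Z_k}.$$

*For every nonzero $w\ge0$, the output of Figure 1 satisfies*

$$\mathbb E\,\lambda_{P_{\hat h}}\le\lambda_w+\frac CT . \tag{4}$$

*Moreover, if $X_0=\hat x$ and $X_0,X_1,\dots$ follows $P_{\hat h}$, then for every $N\ge1$,*

$$\frac1N\,\mathbb E\sum_{s=0}^{N-1}\ell(X_s,P_{\hat h})\le\lambda_w+\frac CT+\frac{Q/2+\log(1/g)}{N}. \tag{5}$$

*The choice $\theta_{1,k}=1/Z_k$ gives $C=\log D$. The choice $\theta_{1,k}=1$ gives $C\le\log(D/g^2)$.*

With the first choice, (4) does not depend on $|\mathcal X|$, $Q$, $g$ or the size of $w$. For $d=1$ it says that half a Bellman step never increases the cost of the greedy policy.

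Exact samples are not essential.

**Corollary 2.** *In the setting of Theorem 1, suppose that every kernel $P_jP_i$ has total variation mixing time at most $\tau$. For $\epsilon\in(0,1)$, one controlled trajectory of length $\tilde O(\tau d^2\log(2d/g)/\epsilon)$, from any initial state, yields a policy with $\mathbb E\lambda_{P_{\hat h}}\le\inf_w\lambda_w+\epsilon$. Neither $\pi$ nor the $Z_k$ need to be known.*

Here $\tilde O$ hides one factor that is logarithmic in $d$, $Q$, $1/\epsilon$ and $\log(1/g)$. The proofs are in Appendix A.

## 3. Signed Features

Abbasi-Yadkori et al. (2015) impose positivity on $\Psi w$, in the form $\Psi w\ge g$. This permits features and weights of either sign, for which (2) is no longer a mixture.

We can still replace $ww^\top$ by a symmetric matrix $W$ and use $\Psi(x,:)W\Psi(y,:)^\top$ as a tilt, clipping it from below. Clipping preserves symmetry, so the stationary law of the resulting policy remains explicit. Figure 2 in Appendix B gives a stochastic subgradient method based on this. It projects only onto a ball and an interval, and it needs no guess of the average cost.

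**Theorem 3.** *Let $P_0$ be reversible, let $\|\Psi(x,:)\|_2\le1$ for all $x$, and let $g\in(0,1]$. From $T$ independent stationary transitions of $P_0$, Figure 2 computes a policy $\widehat P$ such that*

$$\mathbb E\,\lambda_{\widehat P}\le\lambda_w+\frac{5\,(Q+4\log(1/g))}{g^2\sqrt T}$$

*for every $w$ with $\|w\|_2\le1$ and $\Psi w\ge g$.*

The running time, and the time to compute a row of $\widehat P$, are polynomial in $d$, $T$ and the number of successors of a state.

## 4. Lower Bounds

We give the learner $P_0$, $\Psi$ and unlimited computation, so it can sample from any distribution that these define. Only $q$ is unknown. The learner queries $q$ at no more than $n$ adaptively chosen states and returns a policy $\widehat P$. Its *excess cost* is $\mathbb E\lambda_{\widehat P}-\inf_{w}\lambda_w$, with the infimum over nonzero $w\ge0$.

Some restriction on the output is necessary, since otherwise the learner could postpone all of its queries until execution. Call the output *$\rho$-local* if it is $P_{\hat h}$ and each value $\hat h(x)$ is computed from the learner's random bits, its training data and at most $\rho$ further queries.

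Figure 1 is $1$-local. By Theorem 1 it achieves excess cost $\epsilon$ with $n=O(d^2\log(d)/\epsilon)$.

**Theorem 4.** *There is an absolute constant $\kappa>0$ such that the following hold for all $d\ge1/\kappa$ and $0<\epsilon\le\kappa$.*

*(a) There are a reversible $P_0$ and $d$ positive features such that every learner with $n\le\kappa d^2/\epsilon$ and a $\rho$-local output, where $\rho\le\kappa\min\{d^2,1/\epsilon\}$, has excess cost above $\epsilon$ for some $q\in\{0,1\}^{\mathcal X}$.*

*(b) There are a reversible $P_0$ and $d$ positive features such that every learner with $n\le\kappa d^2/\epsilon^2$ that returns a weight vector $\hat w$, and plays $P_{h_{\hat w}}$, has excess cost above $\epsilon$ for some $q\in\{0,1\}^{\mathcal X}$.*

*(c) There are a nonreversible $P_0$ and $d$ features with entries in $[1/(6d^2),1]$ for which the following holds. Suppose that the output is $\rho$-local, or that each of its rows is computed with at most $\rho$ further queries. If $n+d\rho+1\le2^{\lfloor d/2\rfloor}/10$, then the excess cost is at least $1/2$ for some $q\in\{0,2\}^{\mathcal X}$.*

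Part (a) shows that the quadratic dependence on $d$ is unavoidable, although the class has only $d$ parameters. Part (b) shows that leaving the class saves a factor of $1/\epsilon$, up to the logarithm. Part (c) is the familiar needle-in-a-tree construction, adapted to this class. The proofs are in Appendix C.

## 5. Conclusions

For reversible passive dynamics, the best log-linear policy can be matched with no approximation terms. For positive features, nonnegative weights and local outputs, the query complexity is $d^2/\epsilon$ up to a factor of $\log d$.

Our bounds hold in expectation, and we have not proved the fast rate with high probability. For signed weights our rate is slower and polynomial in $1/g$, and we do not know whether either loss is necessary. Acyclic total cost problems, such as the crowdsourcing problem of Abbasi-Yadkori et al. (2015), are not reversible and are not covered.

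## A. Proofs of Section 2

We need two properties of the loss in (3). The first is that it never overcharges a comparator.

**Lemma 5.** *For all tilts $r$ and $r'$, we have $\langle r'\xi^r\rangle\le\langle r'\rangle\,\lambda_{P^{r'}}$, with equality if $r'=r$.*

*Proof.* Since $cr'$ is symmetric, we may replace $h^r(x)+h^r(y)$ by $2h^r(x)=q(x)-\log f_r(x)$ in the sum. With $\mu=\mu_{P^{r'}}$, this gives

$$\begin{aligned}\frac{\langle r'\xi^r\rangle}{\langle r'\rangle}&=\sum_x\mu(x)\Big(q(x)+\sum_yP^{r'}(x,y)\log\frac{P^r(x,y)}{P_0(x,y)}\Big)\\&=\lambda_{P^{r'}}-\sum_x\mu(x)\,\mathrm{KL}\big(P^{r'}(x,:)\,\|\,P^r(x,:)\big).\qquad\square\end{aligned}$$

The second relates the loss to the Bellman residual along a trajectory of the greedy policy.

**Lemma 6.** *Let $r$ be a tilt, let $h=h^r$, and let $u_s=P_h^s(Lh-h)$ for $s\ge0$. Then*

$$\sum_{x,y}c(x,y)\,r(x,y)\,e^{-\xi^r(x,y)+u_s(x)}\le\langle r\rangle .$$

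*Proof.* Put $z=e^{-h}$. By (3), $r(x,y)e^{-\xi^r(x,y)}=z(x)z(y)$. Hence the left side is $\nu^\top e^{u_s}$, where

$$\nu(x)=\pi(x)z(x)(P_0z)(x).$$

By reversibility, $\nu$ is invariant under $P_h$. Jensen's inequality gives $e^{u_s}\le P_h^se^{u_0}$, and we have $e^{u_0}=e^qz/P_0z$. Therefore

$$\nu^\top e^{u_s}\le\nu^\top e^{u_0}=\sum_x\pi(x)e^{q(x)}z(x)^2=\sum_x\pi(x)f_r(x)=\langle r\rangle.\qquad\square$$

*Proof of Theorem 1.* Define

$$p_{t,k}=\frac{\theta_{t,k}Z_k}{\sum_{k'}\theta_{t,k'}Z_{k'}},\qquad \xi_{t,k}=\xi^{r_t}(x_{t,k},y_{t,k}),\qquad R_t=\sum_kp_{t,k}e^{-\xi_{t,k}}.$$

Then

$$\sum_kp_{t,k}F_k=\frac{c\,r_t}{\langle r_t\rangle},\qquad p_{t+1,k}=\frac{p_{t,k}e^{-\xi_{t,k}}}{R_t}. \tag{6}$$

We bound $-\log R_t$ from both sides.

Take logarithms in the second identity and sum over $t$. For every $k$,

$$-\sum_{t=1}^T\log R_t=\sum_{t=1}^T\xi_{t,k}+\log\frac{p_{T+1,k}}{p_{1,k}}\le\sum_{t=1}^T\xi_{t,k}+C .$$

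By (2), a stationary transition of $P_{h_w}$ has law $\sum_kp_k^*F_k$ for some probability vector $p^*$. By Lemma 5, the expectation of $\sum_kp^*_k\xi_{t,k}$, given the rounds before $t$, is at most $\lambda_w$. Averaging the last display with weights $p^*$ therefore gives

$$\frac1T\sum_{t=1}^T\mathbb E[-\log R_t]\le\lambda_w+\frac CT . \tag{7}$$

Now fix $t$ and $s$, and let $u_s$ be the function of Lemma 6 for the tilt $r_t$. By Jensen's inequality and (6),

$$\sum_kp_{t+1,k}\,u_s(x_{t,k})\le\log\Big(\sum_kp_{t,k}\,e^{-\xi_{t,k}+u_s(x_{t,k})}\Big)-\log R_t .$$

Condition on the rounds before $t$, which determine $p_t$, $r_t$ and $u_s$. By (6) and Lemma 6, the sum inside the logarithm has expectation at most $1$. Its logarithm therefore has expectation at most $0$.

Averaged over $t$, the expectation of the left side is $\mathbb E(L\hat h-\hat h)(X_s)$, by the definition of $\hat x$. So (7) yields

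$$\mathbb E\,(L\hat h-\hat h)(X_s)\le\lambda_w+\frac CT\qquad\text{for every }s\ge0. \tag{8}$$

Since $\ell(x,P_h)=(Lh)(x)-P_h(x,:)h$, we have

$$\mathbb E\sum_{s=0}^{N-1}\ell(X_s,P_{\hat h})=\sum_{s=0}^{N-1}\mathbb E\,(L\hat h-\hat h)(X_s)+\mathbb E\big[\hat h(X_0)-\hat h(X_N)\big].$$

The function $f_{r_t}/\sum_k\theta_{t,k}$ takes values in $[g^2,1]$. Hence

$$\max\hat h-\min\hat h\le Q/2+\log(1/g). \tag{9}$$

Together with (8), this proves (5).

The chain $P_{\hat h}$ is irreducible and its costs are uniformly bounded, so letting $N\to\infty$ proves (4). The left side of (4) does not involve $\hat x$, so (4) holds whether or not the optional step is carried out.

Finally, $\theta_{1,k}=1/Z_k$ makes $p_1$ uniform. If $\theta_{1,k}=1$, then $Z_k\in[g^2,1]$ gives $p_{1,k}\ge g^2/D$. $\square$

*Proof of Corollary 2.* Take $\theta_{1,k}=1$ and $T=\lceil2\log(2D/g^2)/\epsilon\rceil$. By (9), every possible output has average cost in $[0,B_0]$, where $B_0=1+3Q/2+\log(1/g)$.

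Let $\delta=\epsilon/(2DTB_0)$. Produce each sample by alternating the two basis policies for $O(\tau\log(1/\delta))$ steps from the current state. Given the past, its law is then within $\delta$ of $F_k$ in total variation. The run can thus be coupled to a run with exact samples, with failure probability at most $DT\delta$. This adds at most $\epsilon/2$ to (4), and $C/T\le\epsilon/2$. $\square$

## B. Algorithm and Proofs of Section 3

Let $B=Q+4\log(1/g)$, and let $\mathcal K$ be the set of symmetric $d\times d$ matrices with Frobenius norm at most $g^{-2}$. Write $a_W(x,y)=\Psi(x,:)W\Psi(y,:)^\top$, and let $\Pi$ denote Euclidean projection.

> **Input:** number of rounds $T$, bounds $g$ and $Q$.
>
> Initialize $W_1=0$ and $b_1=0$. Let $\eta=1/(3Bg^2\sqrt T)$ and $\eta'=Bg^2/\sqrt T$.
>
> **for** $t:=1,\dots,T$ **do**
>
> - Let $r_t=\max\{a_{W_t},g^2\}$, and draw a transition $e_t\sim c$.
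> - Let $G_t(W)=\big(\xi^{r_t}(e_t)-b_t\big)\,a_W(e_t)+B\,\big(g^2-a_W(e_t)\big)_+$.
> - Set $W_{t+1}=\Pi_{\mathcal K}\big(W_t-\eta\,\partial G_t(W_t)\big)$, for any subgradient $\partial G_t$.
> - Set $b_{t+1}=\Pi_{[0,B]}\big(b_t+\eta'(1-r_t(e_t))\big)$.
>
> **end for**
>
> Return $\widehat P=P^{\bar r}$, where $\bar r=\sum_tr_t$.

*Figure 2.* The lifted subgradient method.

We use the standard bound for projected online subgradient descent (Zinkevich, 2003). If the losses are convex and $\Gamma$-Lipschitz and the step size is $R/(\Gamma\sqrt T)$, then the regret against any feasible point within distance $R$ of the start is at most $R\Gamma\sqrt T$.

*Proof of Theorem 3.* Write $m_t=\langle r_t\rangle$, $\lambda_t=\lambda_{P^{r_t}}$, $\bar\lambda=\lambda_{\widehat P}$ and $\Delta=Bg^{-2}\sqrt T$.

Each $r_t$ takes values in $[g^2,g^{-2}]$. Hence $|\xi^{r_t}|\le B$ and $\bar\lambda\in[0,B]$. Also, $G_t$ is convex and $3B$-Lipschitz.

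Put $W^*=ww^\top/\langle a_{ww^\top}\rangle$. Since $g\le\Psi w\le1$, we have

$$W^*\in\mathcal K,\qquad a_{W^*}\ge g^2,\qquad\langle a_{W^*}\rangle=1.$$

Let $\mathbb E_t$ denote expectation given the rounds before $t$. Lemma 5 gives $\mathbb E_tG_t(W^*)\le\lambda_w-b_t$.

On the other hand, $r_t=a_{W_t}+(g^2-a_{W_t})_+$ and $\xi^{r_t}-b_t\le B$. Thus $G_t(W_t)\ge(\xi^{r_t}(e_t)-b_t)\,r_t(e_t)$. The equality case of Lemma 5 now gives $\mathbb E_tG_t(W_t)\ge m_t(\lambda_t-b_t)$. By the regret bound for $(W_t)$,

$$\mathbb E\sum_t\big(m_t\lambda_t+b_t(1-m_t)\big)\le T\lambda_w+3\Delta. \tag{10}$$

The regret bound for $(b_t)$ holds on every sample path, against every point of $[0,B]$. In particular,

$$\sum_tb_t(1-r_t(e_t))\ge\bar\lambda\sum_t(1-r_t(e_t))-\Delta .$$

The variables $r_t(e_t)-m_t$ are martingale differences bounded by $g^{-2}$. So $\mathbb E\big|\sum_t(r_t(e_t)-m_t)\big|\le g^{-2}\sqrt T$, and therefore

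$$\mathbb E\sum_tb_t(1-m_t)\ge\mathbb E\Big[\bar\lambda\sum_t(1-m_t)\Big]-2\Delta. \tag{11}$$

Finally, by Lemma 5,

$$\bar\lambda\sum_tm_t=\langle\bar r\,\xi^{\bar r}\rangle=\sum_t\langle r_t\,\xi^{\bar r}\rangle\le\sum_tm_t\lambda_t .$$

Substituting this and (11) into (10) gives $T\,\mathbb E\bar\lambda\le T\lambda_w+5\Delta$. $\square$

## C. Proofs of Section 4

Let $m=\lfloor d/2\rfloor$. We construct $2m$ features, and repeat one of them if $d$ is odd. Multiplying all features by a constant does not change the class.

Parts (a) and (b) share an instance. There are $K=m^2$ *blocks* $(i,j)$, each with two *sides* $A_{ij}$ and $B_{ij}$ of $M$ states. With probability $1-\gamma$, the passive chain moves to a uniform state on the other side of its block. With probability $\gamma$, it moves to a uniform state of $\mathcal X$. Thus $P_0$ is symmetric and irreducible, and its entries are at most $1/M$. The features are

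$$\psi_i=\gamma+\mathbf 1_{\bigcup_jA_{ij}},\qquad\psi_{m+j}=\gamma+\mathbf 1_{\bigcup_iB_{ij}} .$$

**Lemma 7.** *Fix $m$ and $M$, and let $\Psi w=\psi_i+\psi_{m+j}$. As $\gamma\to0$, $\lambda_w$ tends to the mean of $q$ over block $(i,j)$, uniformly in $q\in[0,1]^{\mathcal X}$.*

*Proof.* Let $z=\Psi w$. The stationary distribution $\mu$ of $P_{h_w}$ is proportional to $z\,P_0z$. Equality holds in (1) for the greedy policy, so $\lambda_w=\mu^\top\big(q+\log(z/P_0z)\big)$.

On block $(i,j)$, both $z$ and $P_0z$ tend to $1$. At every other state, one of them is $O(\gamma)$. There $\mu=O(\gamma)$, while $|\log(z/P_0z)|=O(\log(1/\gamma))$. $\square$

*Proof of Theorem 4(a).* Take $M=\lfloor1/(7\epsilon)\rfloor$. For a state $s$, let $q_s=1-\mathbf 1_{\{s\}}$. By Lemma 7 we can fix $\gamma>0$ such that, under every $q_s$,

$$\inf_w\lambda_w\le1-\frac1{3M}. \tag{12}$$

For a set $S$ containing $s$, apply (1) with $h=-2\cdot\mathbf 1_S$. Since $e^2-1<7$, we have $(Lh-h)(x)\ge1+\mathbf 1_S(x)-7P_0(x,S)$. So every policy $P$ satisfies

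$$1-\lambda_P\le7\sum_x\mu_P(x)P_0(x,S)-\mu_P(S). \tag{13}$$

In particular, $S=\{s\}$ shows that $1-\lambda_P\le7/M$.

Fix the learner's random bits and run it on the constant cost $q\equiv1$. Let $U_0$ be the set of training queries and $h_0$ the output. Let $\mu_0$ and $\Phi_0$ be the stationary state and transition laws of $P_{h_0}$. Let $U(x)$ consist of $x$ and the states queried in evaluating $h_0(x)$, so that $|U(x)|\le\rho':=\rho+1$.

Put $S_s=\{x:s\in U(x)\}$. Call $s$ *typical* if

$$s\notin U_0,\qquad|S_s|\le M/14,\qquad\mu_0(S_s)\le1/4 .$$

Let $s$ be typical, and let $h_s$, $\mu_s$ and $\Phi_s$ be the corresponding objects under $q_s$. Then $h_s=h_0$ outside $S_s$. The weights $c(x,y)e^{-h(x)-h(y)}$ of the two policies therefore agree on transitions with neither endpoint in $S_s$. These transitions carry at least half of $\Phi_0$, so $\Phi_s\le2\Phi_0$ on them.

The remaining transitions have $\Phi_s$-mass at most $2\mu_s(S_s)$. Also, $P_0(x,S_s)\le1/14$ for every $x$. Hence

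$$\sum_x\mu_s(x)P_0(x,S_s)\le2\sum_x\mu_0(x)P_0(x,S_s)+\frac{\mu_s(S_s)}7 .$$

By (13), it follows that $1-\lambda_{P_{h_s}}\le14\sum_x\mu_0(x)P_0(x,S_s)$.

Now draw $s$ uniformly from the $2KM$ states. Each state belongs to $S_s$ with probability at most $\rho'/(2KM)$, so the last bound has mean at most $7\rho'/(KM)$. By Markov's inequality, $s$ fails to be typical with probability at most

$$\frac n{2KM}+\frac{14\rho'}M+\frac{2\rho'}{KM}.$$

Use the bound $7/M$ in that case, and average over the learner's bits:

$$\mathbb E\big[1-\lambda_{\widehat P}\big]\le\frac7M\Big(\frac{\rho'}K+\frac n{2KM}+\frac{14\rho'}M+\frac{2\rho'}{KM}\Big).$$

Since $K\ge d^2/9$ and $M\ge1/(14\epsilon)$, the bracket is $O(\kappa)$. For small $\kappa$ it is at most $1/42$. By (12), the excess cost averaged over $s$ is then at least $1/(6M)>\epsilon$. $\square$

*Proof of Theorem 4(b).* We use the minimax bound on simple regret (Bubeck et al., 2009, following Auer et al., 2002). There is an absolute $\kappa_0>0$ with the following property for $n\ge K\ge2$. For any strategy that makes $n$ pulls of $K$ Bernoulli arms and then recommends one, there are means for which the recommended arm is worse than the best by at least $\kappa_0\sqrt{K/n}$ in expectation.

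Associate an arm of mean $\alpha_\beta$ with each block $\beta$, and draw the costs in that block independently from this arm. Let $\zeta$ be the largest deviation of the mean cost of a side from the corresponding $\alpha_\beta$. Then $\mathbb E\zeta\le K/\sqrt M$.

The stationary distribution $\mu$ of $P_{h_{\hat w}}$ is constant on each side, and KL costs are nonnegative. Hence

$$\lambda_{\hat w}\ge\sum_\beta\mu(\beta)\alpha_\beta-\zeta.$$

By Lemma 7, $\inf_w\lambda_w\le\min_\beta\alpha_\beta+\zeta+o(1)$ as $\gamma\to0$.

The learner defines a bandit strategy: each query of a new state is a pull, and block $\beta$ is recommended with probability $\mu(\beta)$. So for some choice of means, the excess cost averaged over $q$ is at least

$$\kappa_0\sqrt{\frac K{\max\{n,K\}}}-\frac{2K}{\sqrt M}-o(1).$$

For small $\kappa$, the first term is at least $2\epsilon$. Choose $M$ large and then $\gamma$ small. Neither choice depends on the learner or on the means. $\square$

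*Proof of Theorem 4(c).* The passive chain starts at the empty string and appends $m$ fair bits, one per step. Each string $s\in\{0,1\}^m$ is the first state of its own deterministic corridor of $m$ states, which leads back to the empty string. Every cycle has length $2m$.

Let $\sigma=1/(20m^2)$. For $t\le m$ and $a\in\{0,1\}$, let $\psi_{t,a}$ be $\sigma$ plus the indicator of the strings of length $t$ that end in $a$. After division by $1+\sigma$, the entries lie in $[1/(6d^2),1]$. The cost $q_s$ is $0$ on the corridor of $s$ and $2$ elsewhere.

Take $\Psi w=\sum_t\psi_{t,s_t}$. Its greedy policy appends a wrong bit with probability at most $m\sigma$ per step, so it enters the corridor of $s$ with probability at least $19/20$ per cycle. Its KL cost is at most $\log2$ on each of the $m$ branching steps, and zero on the others. Thus

$$\lambda_w\le2-\tfrac{19}{20}+\tfrac12\log2<1.4 .$$

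Any policy that enters the corridor of $s$ with probability $p$ per cycle has average cost at least $2-p$.

Fix the learner's bits and the randomness of one cycle, and run both under $q\equiv2$. Training and the $m$ branching steps make at most $n+d\rho$ queries, and the cycle enters one corridor. If the corridor of $s$ is neither queried nor entered, then the run under $q_s$ is identical and also misses it. For uniform $s$, it follows that

$$\mathbb Ep\le(n+d\rho+1)\,2^{-m}\le1/10 .$$

So $\mathbb E\lambda_{\widehat P}\ge1.9$ for some $s$, and the excess cost is at least $1/2$. $\square$
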